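# The Cholesky Cost of Statistically Efficient Crossed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 2-factor crossed random effects model, the design determines both the posterior variances and the cost of factorizing the posterior precision matrix. We study the trade-off for balanced designs with $n/2$ levels per factor and a fixed number $d\ge3$ of observations per level. Call a design $\varepsilon$-optimal if, for all prior precisions, its Kiefer criterion $\Phi_p$ is within a factor $1+\varepsilon$ of that of the best such design. For fixed $p\ge0$, large $n$ and $(\log n)^{p+1}/n\le\varepsilon\le1/2$, we determine up to constants the least storage, classical flop count and longest column of the Cholesky factor, over all $\varepsilon$-optimal designs and all orderings. For fixed $\varepsilon$, linear storage is possible exactly when $p<2$, and a linear flop count exactly when $p<3/2$.

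## 1 Introduction

The 2-factor crossed random effects model describes the rating of product $j$ by customer $i$ as

$$y_{ij}=\mu+a_i+b_j+e_{ij},\qquad (i,j)\in E(G).$$

The terms $a_i,b_j,e_{ij}$ are independent centred Gaussians with precisions $\tau_a,\tau_b,\tau_e$, and $\mu$ has a flat prior. The bipartite graph $G$ of observed pairs is the design. The posterior is Gaussian, and direct inference uses the Cholesky factor $\mathbf L$ of its precision matrix $\mathbf Q$.

The thesis [S] expresses the cost of computing $\mathbf L$ through the numbers of edges and 3-cycles in the fill-graph, and then compares designs. Its Markovian Design has a sparse factor, while random designs have dense factors under all orderings tried. Papaspiliopoulos et al. [2021] and Pandolfi et al. [2024] give further negative results of this kind.

Designs with the same number of observations are, however, not equally informative. The Markovian Design is a long ring, in which distant products are compared only through many intermediate customers. This suggests a question that matters whenever raters can be assigned to items: **how much statistical efficiency must be given up to obtain a cheap Cholesky factor?**

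### 1.1 Main Contributions

Theorem 5.1 answers this question up to constant factors for balanced designs of fixed degree $d\ge3$. Efficiency is measured by the criteria $\Phi_p$ of Kiefer [1974], uniformly over the prior precisions. For the two most common criteria, the least costs of an $\varepsilon$-optimal design with $n$ levels have the following orders, when $n$ is large and $(\log n)^{p+1}/n\le\varepsilon\le1/2$.

| Criterion | Fill-in ratio | Flops per level | Longest column |
|---|---|---|---|
| D ($p=0$) | $\dfrac1{\varepsilon\log^2(1/\varepsilon)}$ | $\dfrac1{\varepsilon^2\log^3(1/\varepsilon)}$ | $\dfrac1{\varepsilon\log(1/\varepsilon)}$ |
| A ($p=1$) | $\dfrac1{\varepsilon\log(1/\varepsilon)}$ | $\dfrac1{\varepsilon^2\log(1/\varepsilon)}$ | $\dfrac{\log(\varepsilon n)}{\varepsilon}$ |

For fixed $\varepsilon$, the three quantities stay bounded exactly when $p<2$, $p<3/2$ and $p<1$, respectively. The distinction in [S] between non-zeros and 3-cycles therefore has a statistical meaning. For $3/2<p<2$, an efficient design can have a factor with $O(n)$ non-zeros, but every efficient design needs $\Omega(n^{3-3/p})$ flops.

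The relation between optimal designs and Laplacian eigenvalues is classical (Bailey and Cameron [2009]). The closest earlier results concern spanning trees, which correspond to $p=0$ with flat priors. McKay [1983] showed that connected regular graphs with few short cycles are asymptotically optimal. Chung and Yau [1999] introduced the heat kernel comparison with the covering tree that we use in Section 2. In that setting, the continuity theorem of Lyons [2005] implies that some bounded fill-in ratio suffices for each $\varepsilon$, by chaining copies of one design of large girth. To our knowledge the rates, the matching lower bounds and the thresholds in $p$ are new.

### 1.2 Outline of This Paper

Section 2 expresses efficiency through closed walks. Section 3 bounds the cost of any ordering from below by eigenvalues. Section 4 constructs the Fat-Tree Design, and Section 5 proves the main theorem. Sections 6 and 7 give a summary and open questions. A lemma on random permutations is proved in Appendix A.

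### 1.3 Conventions and Definitions

Fix $d\ge3$ and $p\ge0$. A *design* is a simple $d$-regular bipartite graph with $I$ customers and $I$ products, and $n=2I$. Its Laplacian $\mathbf\Lambda$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n=2d$. We rescale so that $\tau_e=1$, and write $\tau=(\tau_a,\tau_b)$, with smaller entry $\tau_{\min}$ and larger entry $\tau_{\max}$.

Order the $n+1$ parameters. The *column count* $c_v$ is one plus the number of later vertices that can be reached from $v$, in the graph of $\mathbf Q$, by a path whose interior precedes $v$. It counts the possible non-zeros in column $v$ of $\mathbf L$. Thus $n_{\mathbf L}=\sum_vc_v$, and the fill-graph has $\sum_v\binom{c_v-1}2$ 3-cycles. Put

$$\kappa_1=\frac1n\sum_vc_v,\qquad \kappa_2=\Big(\frac1n\sum_vc_v^2\Big)^{1/2},\qquad\kappa_\infty=\max_vc_v .$$

The fill-in ratio has order $\kappa_1$, and the flop count of the classical algorithm has order $n\kappa_2^2$. The minimum of $\kappa_\infty$ over orderings is the treewidth of $G$ plus two. Throughout,

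$$r\in\{1,2,\infty\},\qquad\theta=1+1/r .$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$, $p$ and the exponent $\beta$ of Section 4. An *expander* is a graph of bounded degree whose second Laplacian eigenvalue is $\gtrsim1$. A single vertex counts as an expander.

## 2 Efficiency as a Walk Counting Problem

### 2.1 Optimality Criteria

The blocks of $\mathbf Q$ are $\mathbf Q_{aa}=(d+\tau_a)\mathbf I$, $\mathbf Q_{bb}=(d+\tau_b)\mathbf I$ and the incidence matrix $\mathbf Q_{ab}$ of the design. The mean $\mu$ is linked to every level with weight $d$ [S, Section 5.1]. Hence $\mathbf Q$ preserves the space of *contrasts*

$$\mathcal C=\Big\{(\mathbf a,\mathbf b,0):\sum a_i=\sum b_j=0\Big\},$$

and its action on $\mathcal C^\perp$ does not depend on the design. Let $\nu_1,\dots,\nu_{n-2}$ be its eigenvalues on $\mathcal C$. Set

$$\Psi_p=\sum_i\nu_i^{-p},\quad\Phi_p=\Big(\frac{\Psi_p}{n-2}\Big)^{1/p}\quad(p>0),\qquad\Psi_0=-\sum_i\log\nu_i,\quad\Phi_0=e^{\Psi_0/(n-2)} .$$

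The A-criterion $\Phi_1$ is the average posterior variance of a unit contrast. The D-criterion $\Phi_0$ measures the volume of a credible ellipsoid.

**Definition 2.1.** A design $G$ is *$\varepsilon$-optimal at $\tau$* if $\Phi_p(G,\tau)\le(1+\varepsilon)\Phi_p(G',\tau)$ for all designs $G'$ with the same $n$ and $d$. It is *$\varepsilon$-optimal* if this holds for all $\tau\in(0,\infty)^2$.

By continuity, an $\varepsilon$-optimal design is also $\varepsilon$-optimal at $\tau=0$, where disconnected designs have $\Phi_p=\infty$.

### 2.2 Closed Walks

Changing the sign of $\mathbf b$ turns $\mathbf Q$ on $\mathcal C$ into $\mathbf\Lambda+\mathbf V$, where $\mathbf V$ is diagonal with entries $\tau_a$ and $\tau_b$. At $\tau=0$ the $\nu_i$ are therefore $\lambda_2,\dots,\lambda_{n-1}$.

Put $\Theta_G(t;\tau)=\sum_ie^{-t\nu_i}$. We omit the argument $\tau$ when it is zero. Whenever all $\nu_i$ are positive, the Gamma and Frullani integrals give

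$$\Psi_p(G,\tau)-\Psi_p(G',\tau)=\frac1{\Gamma_p}\int_0^\infty t^{p-1}\big(\Theta_G(t;\tau)-\Theta_{G'}(t;\tau)\big)\,\mathrm dt,\tag{1}$$

where $\Gamma_p=\Gamma(p)$ for $p>0$ and $\Gamma_0=1$.

A closed walk is *trivial* if repeatedly deleting backtracks erases it, that is, if its lift to the $d$-regular tree is closed. Let $d^kW_k$ be the number of non-trivial closed walks of length $k$ in $G$, over all starting points. Then $W_k\le n$. Define

$$X_G(t)=\sum_ke^{-dt}\frac{(dt)^k}{k!}W_k .$$

The transition operator of simple random walk on the tree has norm $\rho=2\sqrt{d-1}/d<1$ (Kesten [1959]). We write $\gamma=d(1-\rho)$.

**Lemma 2.1.** *We have $\Theta_G(t;\tau)=F(t;\tau)+X_G(t;\tau)$, where $F$ is the same for all designs with given $n$ and $d$, $F(t;0)\le ne^{-\gamma t}$, and*

$$e^{-\tau_{\max}t}X_G(t)\le X_G(t;\tau)\le e^{-\tau_{\min}t}X_G(t).$$

*Proof.* Let $\xi$ jump to a uniform neighbour at rate $d$. By the Feynman–Kac formula,

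$$\operatorname{tr}e^{-t(\mathbf\Lambda+\mathbf V)}=\sum_v\mathbb E_v\Big[\mathbf 1\{\xi_t=v\}\,e^{-\int_0^tV(\xi_s)\,\mathrm ds}\Big].$$

Let $X_G(t;\tau)$ be the contribution of the non-trivial walks. Its bounds are immediate.

The exponential weight depends only on the jump times and on the side containing $v$. The trivial walks thus contribute the same amount as on the tree, which at $\tau=0$ is at most $e^{-\gamma t}$ per vertex. To obtain $F$, subtract from this amount the trace on the vectors that are constant on each side. That trace is positive and independent of the design. ∎

Define the *defect* of a design by

$$\Delta_p(G)=\int_0^\infty(1+t)^pD_G(t)\,\frac{\mathrm dt}t,\qquad D_G=\min(X_G,\Theta_G).$$

**Lemma 2.2.** *There is a constant $C$ such that, for $\varepsilon\le1$, every design with $\Delta_p(G)\le\varepsilon n/C$ is $\varepsilon$-optimal.*

*Proof.* The difference $\Theta_G(t;\tau)-\Theta_{G'}(t;\tau)$ is at most $X_G(t;\tau)$ by Lemma 2.1. It is also at most $\Theta_G(t;\tau)\le e^{-\tau_{\min}t}\Theta_G(t)$. Hence it is at most $e^{-\tau_{\min}t}D_G(t)$. Since $t^pe^{-\tau_{\min}t}\lesssim(1+\tau_{\min})^{-p}(1+t)^p$, equation (1) gives

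$$\Psi_p(G,\tau)-\Psi_p(G',\tau)\lesssim(1+\tau_{\min})^{-p}\Delta_p(G).$$

This settles $p=0$. For $p>0$, the Rayleigh quotient equals $d+\tau_{\min}$ on the contrasts supported on one of the two sides. Therefore $\Psi_p(G',\tau)\ge(I-1)(d+\tau_{\min})^{-p}$, and the claim follows. ∎

## 3 Eigenvalues and the Cost of the Cholesky Factor

It is known that a large $\lambda_2$ forces large separators and large treewidth (Pothen et al. [1990], Chandran and Subramanian [2003]), and that large separators force fill (Lipton et al. [1979]). We need a version that adds up over all scales. Bounding higher eigenvalues by disjointly supported test functions is a standard idea; see Kelner et al. [2011].

**Theorem 3.1.** *For every design and every ordering,*

$$\kappa_r\gtrsim\|(y_k)_k\|_r,\qquad y_k=\frac nk\,\lambda_k^{\theta},$$

*where $k$ runs over the powers of two in $[2,n]$.*

*Proof.* For $B>0$, let $N(B)$ count the vertices of $G$ with $c_v>B$. We first show that

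$$\lambda_k\le\frac{8d}n\big(N(B)+8kB\big).\tag{2}$$

Let $s=n/(8k)$, and start with the set $Z$ of those $N(B)$ vertices. While $G-Z$ has a component with more than $s$ vertices, do the following. Take the earliest $v\notin Z$ whose component $K$, in the subgraph of $G-Z$ induced by $v$ and its predecessors, has more than $s$ vertices. Add to $Z$ the vertex $v$ and all neighbours of $K$ outside $K\cup Z$.

These neighbours are later than $v$ and are reached from $v$ through earlier vertices. So at most $c_v\le B$ vertices are added. By the choice of $v$, the components of $K-v$ have at most $s$ vertices. They are now components of $G-Z$ and are never touched again. The sets $K$ are therefore disjoint, there are at most $8k$ rounds, and at the end $|Z|\le N(B)+8kB$.

If $|Z|>n/2$, then (2) follows from $\lambda_k\le2d$. Otherwise, greedily pack components of $G-Z$ into $2k$ groups with sizes in $[s,2s)$. No edge joins two groups, and at least $k$ groups have at most $d|Z|/k$ outgoing edges each. On the span of their indicator vectors the Rayleigh quotient is at most $d|Z|/(ks)=8d|Z|/n$. This proves (2).

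For $\lambda_k>0$, apply (2) with $B_k=n\lambda_k/(128dk)$ to get

$$N(B_k)\ge8kB_k .$$

In particular $\kappa_\infty>B_k$, which is the claim for $r=\infty$.

For finite $r$ we have $ny_k^r\asymp kB_k^{r+1}$. Group the indices $k$ by the integer $m$ with $2^m\le B_k<2^{m+1}$. The indices in one class sum to at most twice the largest of them, hence to at most $2^{-m}N(2^m)$. Consequently

$$\sum_kkB_k^{r+1}\lesssim\sum_{m\in\mathbb Z}2^{mr}N(2^m)\lesssim\sum_vc_v^r .\qquad∎$$

When $\mu$ is last, numerical cancellation cannot evade this bound. The proof uses only paths in $G$. Since $\mathbf\Lambda+\mathbf V$ has non-positive off-diagonal entries, all terms in its Cholesky recursion for an off-diagonal entry have the same sign.

## 4 The Fat-Tree Design

An efficient design must look like a tree locally and have few small eigenvalues. A cheap design needs small separators. We combine the two by taking a random lift (Amit and Linial [2002]) shaped like a fat-tree (Leiserson [1985]).

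### 4.1 Lifts and Expanders

Fix a connected design $G_0$ of constant size $n_0$, with a spanning tree that omits $R\ge\max(64,d)$ edges $e_1,\dots,e_R$. A large enough Markovian Design will do.

Permutations $\alpha_1,\dots,\alpha_R$ of a set $\Omega$ define a design on $V(G_0)\times\Omega$, called a *lift*. A tree edge $ab$ gives the edges $(a,x)(b,x)$. The edge $e_i=ab$, with $a$ the customer, gives the edges $(a,x)(b,\alpha_ix)$.

A closed walk of length $k$ in $G_0$ determines a reduced word of length at most $k$ in the free group on $e_1,\dots,e_R$. The word is empty exactly when the walk is trivial. The closed lifts of the walk correspond to the fixed points of the word evaluated at $\alpha$, and they are trivial exactly when the walk is.

**Lemma 4.1.** *Let $M$ be large and $g=\lfloor\log M/(4\log2R)\rfloor$. There is a distribution on tuples $\pi=(\pi_1,\dots,\pi_R)$ of permutations of $[M]$ with the following properties.*

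*(a) No non-empty reduced word of length at most $g$ has a fixed point.*

*(b) The edges $\{x,\pi_ix\}$ with $i\le20$ form an expander.*

*(c) A non-empty reduced word of length $k\le M^{1/4}$ has $O(k^2)$ fixed points in expectation, and $O(1)$ if it is not a proper power.*

The proof is in Appendix A. For a function $\varphi$ on a graph, write $\mathcal E(\varphi)=\sum_{xy}(\varphi(x)-\varphi(y))^2$, with the sum over edges.

**Lemma 4.2.** *Let a graph of bounded degree be partitioned into parts $U_v$ that induce expanders. Let $P$ be a graph on the parts such that $\gtrsim|U_u|+|U_v|$ edges join $U_u$ and $U_v$ whenever $uv\in P$. If $\varphi_v$ denotes the mean of $\varphi$ on $U_v$, then*

$$\sum_v\sum_{x\in U_v}(\varphi(x)-\varphi_v)^2+\sum_{uv\in P}(|U_u|+|U_v|)(\varphi_u-\varphi_v)^2\lesssim\mathcal E(\varphi).$$

*If moreover the parts have comparable sizes and $P$ is an expander, then the whole graph is an expander.*

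*Proof.* The first sum is $\lesssim\mathcal E(\varphi)$ because the parts are expanders. For the second, add up

$$(\varphi_u-\varphi_v)^2\le3\big[(\varphi_u-\varphi(x))^2+(\varphi(x)-\varphi(y))^2+(\varphi(y)-\varphi_v)^2\big]$$

over the connecting edges $xy$, and use the degree bound. Under the additional hypotheses, the two sums control the variance within and between the parts. ∎

### 4.2 Construction

The parameters are an exponent $\beta\in(0,1]$ and a real scale $S\in[S_0,n]$, where $S_0$ is a large constant. Put

$$\ell=\log S,\qquad j_0=\lceil4\log_2\ell\rceil,\qquad J=\lfloor\log_2(n/S)\rfloor,\qquad h=j_0+J,$$

$$t_j=2^{j/4}\ \ (0\le j\le j_0),\qquad t_{j_0+i}=2^{\beta i}t_{j_0}\ \ (0\le i\le J),\qquad q_j=\lceil2^j/t_j\rceil .$$

Then $t_{j_0}\asymp\ell$ and $q_j\le q_{j+1}\lesssim q_j\asymp2^j/t_j$.

**The skeleton.** Take a complete binary tree of height $h$, with its leaves at level $0$. Replace each node of level $j$ by an expander on $q_j$ vertices with degrees at most 40. Lemma 4.1(b) supplies these expanders, and paths serve for bounded sizes. Join each non-root node of level $j$ to its parent by a matching of size $q_j$.

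The resulting graph $Y$ has $|Y|\asymp2^h\asymp n\ell^4/S$ vertices and degrees at most 43. By Vizing's theorem its edges split into 44 matchings. View them as involutions $\sigma_{21},\dots,\sigma_{64}$ of $V(Y)$, and let all other $\sigma_i$ be the identity.

**The lift.** Let $M=\lfloor n/(n_0|Y|)\rfloor\asymp S/\ell^4$ and draw $\pi$ from Lemma 4.1, so that $g\asymp\ell$. Lift $G_0$ by the permutations $(\pi_i,\sigma_i)$ of $[M]\times V(Y)$. By (a), the lift has girth greater than $g$.

Call $V(G_0)\times[M]\times\{y\}$ the *block* of $y$. Each block induces an expander, by (b) and Lemma 4.2 with the copies of the spanning tree as parts. Two blocks are joined by $2M$ edges if they are adjacent in $Y$, and by none otherwise.

**Padding.** An even number of vertices, fewer than $n_0|Y|$, is still missing. We insert them in pairs, with at most $n_0$ pairs per block. To insert a pair, choose $d-1$ edges $a_ib_i$ inside the block at mutual distance greater than $g$ in the current graph. This is possible because balls of radius $g$ have $O(M^{1/4})$ vertices. Delete these edges. Add a customer $a$, a product $b$, and the edges $ab$, $a_ib$ and $ab_i$.

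A new cycle contains an old path between two distinct ends of deleted edges, and that path avoids the deleted edges. Its length is at least $g$, so the girth stays above $g$. Each deleted edge is replaced by the path $a_i\,b\,a\,b_i$, so the block is still an expander after boundedly many insertions.

The result is the *Fat-Tree Design* $G$. For a node $v$ of level $j$, let $U_v$ be the union of its $q_j$ blocks. Then $|U_v|\asymp Mq_j$, and $U_v$ induces an expander by Lemma 4.2. Level $j$ contains $\asymp n/t_j$ vertices of $G$. We order the vertices by increasing level and put $\mu$ last.

### 4.3 Eigenvalues, Cost and Defect

**Lemma 4.3.** *There is a constant $c_0>0$ such that, for all $t>0$,*

$$\sum_{k\ge2}e^{-t\lambda_k(G)}\le ne^{-c_0t}+\sum_{j=1}^h2^{h-j+1}e^{-c_0t/t_j}.\tag{3}$$

*The same holds for the lift $H$ of $G_0$ by $\sigma$ alone, with $n$ replaced by $n_0|Y|$.*

*Proof.* Fix $0\le j\le h$, and let $\varphi$ have mean zero on $U_v$ for all $2^{h-j+1}-1$ nodes $v$ of level at least $j$. Let $u_i$ and $\delta_i$ be the root mean squares of $\varphi_v$ and of $\varphi_v-\varphi_{\mathrm{parent}(v)}$ over the nodes of level $i$. Then $u_j=0$ and $u_i\le u_{i+1}+\delta_i$.

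Lemma 4.2, with $P$ the binary tree, gives $\sum_i(n/t_i)\delta_i^2\lesssim\mathcal E(\varphi)$. The $t_i$ grow geometrically, so for $i<j$,

$$u_i^2\le\Big(\sum_{m<j}t_m\Big)\Big(\sum_{m<j}\frac{\delta_m^2}{t_m}\Big)\lesssim\frac{t_j}n\,\mathcal E(\varphi).$$

Hence

$$\|\varphi\|^2\lesssim\mathcal E(\varphi)+\sum_{i<j}\frac n{t_i}u_i^2\lesssim t_j\,\mathcal E(\varphi).$$

By the min-max principle, $\lambda_k\gtrsim1/t_j$ for $k\ge2^{h-j+1}$. Summing over dyadic ranges of $k$ gives (3). The argument for $H$ is the case $M=1$ without padding. ∎

**Theorem 4.4.** *Let $\bar p=\max(p,1/2)$. For some choice of $\pi$, the Fat-Tree Design satisfies*

$$\kappa_r\lesssim\frac S{\ell^\theta}\,\Big\|\big(2^{i(1-\theta\beta)}\big)_{i=0}^J\Big\|_r,\qquad\frac{\Delta_p(G)}n\lesssim\frac{\ell^p}S\sum_{i=0}^J2^{i(\bar p\beta-1)} .\tag{4}$$

*Proof.* **Cost.** Let $x\in U_v$, with $v$ at level $j$. A path from $x$ through earlier vertices has its interior in the subtree of $v$. If it ends at a later vertex, that vertex lies in $U_v\cup U_{\mathrm{parent}(v)}\cup\{\mu\}$. So $c_x\lesssim2^jM/t_j$.

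Level $j$ holds a fraction $\asymp1/t_j$ of the vertices, which gives $\kappa_r\lesssim\|(2^jMt_j^{-\theta})_{j=0}^h\|_r$. These terms increase geometrically up to $j_0$, because $\theta/4\le1/2$. The term at $j_0$ has order $S/\ell^\theta$. This proves the first bound.

**Defect at large times.** Let $T=\max(1,2/c_0)\,\ell$. For $t\ge T$ we use $D_G\le\Theta_G$ and (3). The term $ne^{-c_0t}$ contributes $\lesssim ne^{-c_0T/2}\le n/S$. For the other terms,

$$\int_T^\infty t^{p-1}e^{-c_0t/t_j}\,\mathrm dt\lesssim\begin{cases}\ell^p\,2^{-5(j_0-j)/4},&j\le j_0,\\ \ell^p\,2^{\bar p\beta(j-j_0)},&j>j_0.\end{cases}$$

The first case uses $e^{-x}\lesssim x^{-p-5}$, and the second uses $t^p\le T^{p-\bar p}t^{\bar p}$. Multiplying by $2^{h-j+1}\asymp2^{j_0-j}n/S$ and summing gives a contribution within the bound in (4).

**Defect at small times.** For $t\le T$ we use $D_G\le X_G$. Let $K=\lceil e^2dT\rceil\asymp\ell$. Since $W_k=0$ for $k\le g$,

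$$\int_0^T(1+t)^pX_G(t)\,\frac{\mathrm dt}t\lesssim\ell^p\Big(\sum_{g<k\le K}\frac{W_k}k+n\sum_{k>K}\frac{(dT)^k}{k!}\Big).$$

The last sum is at most $\sum_{k>K}e^{-k}\le1/S$. As $K\asymp g$, it remains to show that $\mathbb EW_k\lesssim n/S$ for $g<k\le K$. We can then choose $\pi$ so that the first sum is at most its mean. The non-trivial closed walks fall into three classes.

*Walks that visit a padding vertex.* By rotation, the number of those visiting a given vertex $z$ is at most $k$ times the number of closed walks of length $k$ starting at $z$. The return probability at $z$ vanishes at odd times and is non-increasing along even times. Up to time $g$ it equals that of the tree. So this class contributes $\lesssim|Y|k\rho^{g-1}$ to $W_k$. This is $\lesssim n/S$, because $\rho^g$ is at most a fixed negative power of $S$.

*Other walks whose word is a proper power.* These walks lie in the unpadded lift. Project one to $G_0$ and delete its backtracks. The result has some length $m\le k$ and has the form $\eta\zeta^j\eta^{-1}$ with $j\ge2$. Given the lengths of $\eta$ and $\zeta$, it is determined by its first $\lfloor m/2\rfloor$ steps. So there are $\lesssim m^2(d-1)^{m/2}$ such reduced walks.

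The $k$-step distribution on the tree is spherically symmetric and has Euclidean norm at most $\rho^k$. A random walk therefore reduces to a given walk of length $m$ with probability at most $\rho^k(d-1)^{-m/2}$. Summing over $m$, there are $\lesssim d^kk^3\rho^k$ possible projections. By Lemma 4.1(c), each has $\lesssim k^2|Y|$ closed lifts in expectation. This class contributes $\lesssim|Y|k^5\rho^k\lesssim n/S$.

*The remaining walks.* The number of closed lifts of a walk in $G_0$ is the product of the numbers of fixed points of its word under $\pi$ and under $\sigma$. The first factor has bounded mean by Lemma 4.1(c). The second counts closed lifts in $H$. Since $H$ is bipartite, the expected contribution is at most a constant times

$$\sum_i\Big(1-\frac{\lambda_i(H)}d\Big)^k\le2\sum_ie^{-k\lambda_i(H)/d}\lesssim1+|Y|e^{-c_0k/d}+\sum_{j=1}^h2^{h-j}e^{-c_0k/(dt_j)} .$$

As $k\asymp\ell$, the first two terms are $\lesssim n/S$. So is the sum over $j\ge j_0$, because $2^{h-j_0}\le n/S$. For $j<j_0$ the exponential is $\lesssim2^{-5(j_0-j)/4}$, so those terms also sum to $\lesssim n/S$. ∎

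Taking $S=n$ gives a reference design for the lower bounds.

**Corollary 4.4.1.** *For every large even $n$ there is a connected design $G^*$ with girth $\gtrsim\log n$ and $\Delta_p(G^*)\lesssim(\log n)^p$.*

## 5 The Cost of Efficient Designs

### 5.1 Unknown Precisions

**Theorem 5.1.** *Fix $d\ge3$, $p\ge0$ and $r\in\{1,2,\infty\}$, and let $\theta=1+1/r$. Let $n$ be even and sufficiently large, and let $(\log n)^{p+1}/n\le\varepsilon\le1/2$. Over all $\varepsilon$-optimal designs and all orderings,*

$$\min\kappa_r\asymp\begin{cases}\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{p-\theta},&p<\theta,\\[2pt] \varepsilon^{-1}\big(\log(\varepsilon n)\big)^{\theta},&p=\theta,\\[2pt] n\,(\varepsilon n)^{-\theta/p},&p>\theta.\end{cases}$$

*The same holds if $\varepsilon$-optimality is required only at $\tau=0$.*

*Proof of the upper bounds.* We use Theorem 4.4 and Lemma 2.2. Below, $C'$ is a sufficiently large constant. In each case the range of $\varepsilon$ ensures that $S_0\le S\le n$ for large $n$.

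*Case $p<\theta$.* If $\theta>1$, choose $\beta\in(1/\theta,1]$ with $\bar p\beta<1$. If $\theta=1$, so that $r=\infty$, choose $\beta=1$. The norm and the sum in (4) are then bounded. Take $S=C'\varepsilon^{-1}\log^p(1/\varepsilon)$. Then $\ell^p/S\lesssim\varepsilon(\log C')^p/C'$, so Lemma 2.2 applies. The cost $S/\ell^\theta$ has the stated order.

*Case $p=\theta$.* Take $\beta=1/\theta$, $x=\varepsilon^{-1}\log(\varepsilon n)$ and $S=C'x\log^px$. Since $S\ge1/\varepsilon$, we have $J+1\lesssim\log(\varepsilon n)$. Thus $\Delta_p/n\lesssim\varepsilon(\log C')^p/C'$, and Lemma 2.2 applies. The cost is $\kappa_r\lesssim x(J+1)^{1/r}$, as required.

*Case $p>\theta$.* Choose $\beta\in(1/p,1/\theta)$. The last terms dominate in (4). With $u=(n/S)^\beta\log S$, this gives

$$\Delta_p\lesssim u^p,\qquad\kappa_r\lesssim nu^{-\theta}.$$

We have $u=\log n$ at $S=n$, and $u\ge n^{1/p}$ at $S=S_0$. By continuity we can choose $S$ with $u^p=\varepsilon n/C'$.

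*Proof of the lower bounds.* Let $G$ be $\varepsilon$-optimal at $\tau=0$, and hence connected. For now assume only that $(\log n)^p/n\le\varepsilon\le1/2$. Lemma 2.1 gives

$$\Theta_G-\Theta_{G^*}\ge-D_{G^*},\qquad\Theta_{G^*}(t)\le ne^{-\gamma t}+D_{G^*}(t).\tag{5}$$

For $p>0$, the second inequality shows that $\Psi_p(G^*)\lesssim n$. Therefore $\Psi_p(G)-\Psi_p(G^*)\lesssim\varepsilon n$ for every $p\ge0$.

Let $T=\max(2,2/\gamma)\log(1/\varepsilon)>1$. Insert (5) into (1), using the first inequality for $t\le T$ and the second for $t>T$. This yields

$$\int_T^\infty t^{p-1}\Theta_G(t)\,\mathrm dt\lesssim\varepsilon n+\Delta_p(G^*)+ne^{-\gamma T/2}\lesssim\varepsilon n .$$

An eigenvalue $0<\lambda\le1/T$ contributes $\gtrsim\lambda^{-p}$ on the interval $[1/\lambda,2/\lambda]$. Hence

$$\sum_{k\ge2:\ \lambda_k\le1/T}\lambda_k^{-p}\lesssim\varepsilon n .\tag{6}$$

Put $m=\varepsilon n/T^p$, and note that $1\lesssim m\le n$. By (6), only $O(m)$ eigenvalues are at most $1/T$. So there is a power of two $k$ with $2\le k\lesssim m$ such that $k>n$ or $\lambda_k>1/T$. In both cases $\kappa_r\gtrsim(n/k)T^{-\theta}$, by $\kappa_r\ge1$ or by Theorem 3.1. For every $p$ we obtain

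$$\kappa_r\gtrsim\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{p-\theta}.\tag{7}$$

This settles the case $p<\theta$.

For $p>\theta$, (6) gives $\lambda_2^{-p}\lesssim\varepsilon n+T^p\lesssim\varepsilon n$. The term $k=2$ of Theorem 3.1 then gives $\kappa_r\gtrsim n(\varepsilon n)^{-\theta/p}$.

For $p=\theta$ we use $\varepsilon n\ge(\log n)^{p+1}$, which implies $m\gtrsim(\varepsilon n)^{1/(p+1)}$. The number $J'$ of powers of two in $[2,m]$ is thus $\asymp\log(\varepsilon n)$. Summing over these $k$ and using (6),

$$\sum_k\frac1{y_k}=\sum_k\frac kn\lambda_k^{-p}\le\frac2n\sum_{2\le i\le m}\lambda_i^{-p}\lesssim\frac{\varepsilon n+mT^p}n\lesssim\varepsilon .$$

The harmonic mean of these $y_k$ is therefore $\gtrsim J'/\varepsilon$. Theorem 3.1 and the power mean inequality give $\kappa_r\gtrsim(J')^{1+1/r}/\varepsilon$. ∎

Exact optimality is much more expensive than near-optimality.

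**Corollary 5.1.1.** *A design that minimizes $\Phi_p$ at $\tau=0$ has $n_{\mathbf L}\gtrsim n^2/\log^2n$ and needs $\gtrsim n^3/\log^3n$ flops, in every ordering.*

*Proof.* Apply (7) with $\varepsilon=(\log n)^p/n$. ∎

The theorem also has a purely graph-theoretic consequence.

**Corollary 5.1.2.** *Let $s(n)$ be the largest number of spanning trees of a $d$-regular bipartite graph on $n$ vertices. Let $s(n,w)$ be the largest number among those of treewidth at most $w$. For large even $n$ and $w_0(d)\le w\le n/\log^3n$,*

$$\log\frac{s(n)}{s(n,w)}\asymp\frac n{w\log w}.$$

*Proof.* By the matrix-tree theorem, a design is $\varepsilon$-optimal at $\tau=0$ for $p=0$ exactly when it has at least $(1+\varepsilon)^{-(n-2)}s(n)$ spanning trees. Apply Theorem 5.1 with $r=\infty$, taking for $\varepsilon$ a small and a large constant multiple of $1/(w\log w)$. ∎

### 5.2 Known Precisions

The thresholds in $p$ come from weak priors. If $\tau$ is fixed and positive, they disappear, but the cost still grows polynomially in $1/\varepsilon$. Here our two bounds do not match.

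**Proposition 5.2.** *Fix $\tau\in(0,\infty)^2$ and $0<\alpha<\gamma/(\gamma+\tau_{\max})$. Let $\varepsilon\le1/2$, and let the even number $n$ be large enough in terms of all parameters. Over the designs that are $\varepsilon$-optimal at $\tau$ and all orderings,*

$$\varepsilon^{-\alpha}\lesssim\min\kappa_r\lesssim\varepsilon^{-1},$$

*where the constants may also depend on $\tau$ and $\alpha$.*

*Proof.* Now $t^pe^{-\tau_{\min}t}\lesssim1$. The proof of Lemma 2.2 therefore needs only $\Delta_0(G)\le\varepsilon n/C$, and the construction for $p=0$ gives the upper bound.

For the lower bound we may assume $\kappa_r\le1/\varepsilon$. Fix a small $\delta>0$, and let $\kappa$ be the maximum of $\kappa_r$ and a large constant. Choose a power of two $k\asymp n\kappa^{-1-\delta}$. Theorem 3.1 gives $\lambda_k^\theta\lesssim\kappa^{-\delta}$. With $T=(1+2\delta)\gamma^{-1}\log\kappa$, Lemma 2.1 gives, for $t\in[T,T+1]$,

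$$X_G(t)\ge(k-1)e^{-t\lambda_k}-n\kappa^{-1-2\delta}\gtrsim n\kappa^{-1-\delta}.$$

By the girth of $G^*$ and Markov's inequality for the number of jumps, $X_{G^*}(t)\lesssim nt/\log n$. Also, $\Psi_p(G^*,\tau)\le n\tau_{\min}^{-p}$ for $p>0$. Equation (1) and Lemma 2.1 now give

$$\varepsilon+\frac1{\log n}\gtrsim\frac{\kappa^{-1-\delta}e^{-\tau_{\max}T}}T\gtrsim\kappa^{-1/\alpha},$$

if $\delta$ is small enough. The claim follows once $\log n\ge1/\varepsilon$. ∎

## 6 Summary

For balanced 2-factor designs of fixed degree, we found the order of the least Cholesky cost compatible with a given efficiency under all priors, in the range of Theorem 5.1. For any fixed $\varepsilon>0$, there are $\varepsilon$-optimal designs for the A- and D-criteria whose factorization takes linear time. As the criterion puts more weight on poorly estimated contrasts, bounded columns are lost at $p=1$, linear flops at $p=3/2$, and linear storage at $p=2$.

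## 7 Future Work

The exponent in Proposition 5.2 remains open, although the two exponents approach each other as $\tau\to0$. We have not tracked the dependence on $d$ or optimized the constants, which would matter for building such designs in practice. With three or more factors, the change of sign that turns $\mathbf Q$ into a Laplacian is unavailable, and a different comparison is needed.

## Appendix A: Proof of Lemma 4.1

The switching below is in the tradition of Erdős and Sachs [1963] and McKay et al. [2004]. The coincidence count, like the separate treatment of proper powers in Theorem 4.4, follows Broder and Shamir [1987].

View a tuple as a $2R$-regular multigraph with arcs $x\to\pi_ix$ labelled $i$. Property (a) says that its girth exceeds $g$, where loops and double edges count as cycles.

**Switching.** Call an $i$-arc $x'\to y'$ *far* from the $i$-arc $x\to y$ if $\{x',y'\}$ has distance greater than $g$ from $\{x,y\}$. Since $(2R)^g\le M^{1/4}$, all but at most $\sqrt M$ of the $i$-arcs are far.

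A switching replaces two far arcs by $x\to y'$ and $x'\to y$. A new cycle that contains an old path from $\{x,y\}$ to $\{x',y'\}$ is longer than $g$. Any other new cycle consists of both new arcs, an old $x$–$y$ path and an old $x'$–$y'$ path. Its length is the sum of the lengths of two old cycles. Thus switchings preserve (a). Repeatedly switching an arc of a shortest cycle also shows that tuples satisfying (a) exist.

Draw $\pi$ uniformly among these tuples. Condition on the presence of a set $\mathcal P$ of arcs, of which $m\le M/2$ have label $i$. For an $i$-arc $x\to y$ outside $\mathcal P$,

$$\mathbb P(\pi_ix=y\mid\mathcal P)\le\frac1{M-m-\sqrt M}.\tag{8}$$

Indeed, each tuple containing $\mathcal P$ and $x\to y$ admits at least $M-m-\sqrt M$ switchings of this arc that keep $\mathcal P$. The switched tuple determines both the original tuple and the switching.

**Fixed points.** By conjugating, assume that the word is cyclically reduced. Follow it from a point $x$, revealing arcs as they are needed. Call a step a *coincidence* if it reveals a new arc and ends at a point already visited. By (8), each step is a coincidence with conditional probability at most $2k/M$.

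A closed trajectory needs a coincidence, so $x$ is fixed with probability at most $2k^2/M$. Two or more coincidences occur with probability at most $2k^4/M^2\le2/M$.

If the trajectory is closed and has exactly one coincidence, the revealed graph is connected and has one cycle. It has no leaves, because the word is cyclically reduced, so it is a cycle. If the word is not a proper power, the trajectory goes round this cycle only once. Its last step then reveals a new arc and ends at $x$, which has probability at most $2/M$. Summing over $x$ proves (c) for the uniform distribution.

**Expansion.** Let $1\le s\le M/2$, $s'=\lfloor3s/2\rfloor$ and $u=3s/(2M)\le3/4$. The number of pairs $A\subseteq A'\subseteq[M]$ of sizes $s$ and $s'$ is at most $(2e/u)^{3s/2}$. For a given pair, (8) bounds the probability that $\pi_iA\subseteq A'$ for all $i\le20$ by

$$\prod_{m<s}\Big(\frac{s'-m}{M-m-\sqrt M}\Big)^{20}\le(1.01u)^{20s}.$$

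The product of the two bounds is at most $10^{-s}$. So with probability at least $8/9$, every non-empty set $A$ with $|A|\le M/2$ has more than $|A|/2$ outside neighbours. Cheeger's inequality then gives (b). Conditioning on this event keeps (a) and multiplies the bounds in (c) by at most $9/8$. ∎
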